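# Minimax Rates for Generative Adversarial Models with Smooth Generators and Low Intrinsic Data Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Two explanations are commonly given for the statistical success of Generative Adversarial Networks (GANs): the data have low intrinsic dimension, and they arise from a smooth generator. Existing rates exploit one property or the other. We determine the minimax exponent when both hold. Suppose that the target is the image of the uniform law on $[0,1]^\ell$ under an $\alpha$-Hölder map, $\alpha>1$, and that its upper Wasserstein dimension is less than $s$. Chakraborty and Bartlett (2024) obtained the rate $n^{-\beta/s}$ in the $\beta$-Hölder integral probability metric. We construct a GAN with rate $n^{-\gamma+o(1)}$, where $\gamma$ is explicit and exceeds $\beta/s$ whenever $s>\ell/\alpha$. We prove a matching lower bound when the ambient dimension is at least $2s$. The exponent has three regimes and can jump at integer values of $s$. No manifold, injectivity or density assumption is made on the target. The main tool is a new entropy bound for push-forwards under smooth maps of bounded rank.

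## 1 Introduction

A GAN (Goodfellow et al., 2014) learns a distribution $\mu$ on $\mathbb R^d$ by fitting a map that transforms $\ell$-dimensional noise into synthetic data. The latent dimension is usually chosen generously, so the intrinsic dimension of the data can be far below both $d$ and $\ell$. It is natural to ask which of these dimensions governs the error, and how they interact with the smoothness of the generator.

One line of work concerns the intrinsic dimension. Huang et al. (2022) used the Minkowski dimension of the support, and Dahal et al. (2022) considered manifolds. Chakraborty and Bartlett (2024, Theorem 16) used the upper Wasserstein dimension $d^*_\beta(\mu)$ of Weed and Bach (2019). For targets with an $\alpha$-Hölder generator, they proved the rate $n^{-\beta/s}$ for every $s>d^*_\beta(\mu)$. In that result smoothness reduces the size of the network but does not affect the rate.

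A second line concerns smoothness. Following Schreuder et al. (2021) and Chae (2022), Stéphanovitch et al. (2023, Theorem 4.1) treated arbitrary smooth generators on the $\ell$-torus. For $1\le\beta\le\alpha$ they obtained, up to logarithms, the rate
$$n^{-\frac{\alpha-1+\beta}{2\alpha-2+\ell}}\vee n^{-1/2}.\tag{1}$$
This rate depends on the full latent dimension even when the data have much smaller dimension. Divol (2022) and Tang and Yang (2023) combine smoothness with low dimension, but they require a regular density on a smooth manifold. The image of a rank-deficient generator need not have this form. It can branch, carry atoms and have fractional dimension.

**Contributions**

- For a uniform latent law, we replace the exponent $\beta/s$ by the exponent $\gamma$ in (4). It is strictly larger whenever $s>\ell/\alpha$ (Theorem 5). If also $s<\ell$ and $\beta\ge1$, the rate is polynomially faster than (1).
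- We prove that $\gamma$ is the minimax exponent when $d\ge2s$ (Theorem 11). In this range, the earlier exponent is optimal exactly when $s\le\ell/\alpha$.
- We bound the entropy of smoothed push-forwards under Hölder maps of rank at most $k$ (Theorem 4). For $k<\ell$, these distributions can be described more cheaply than their generators.
- For an arbitrary latent law we obtain a weaker exponent, which still exceeds $\beta/s$ when $s>\ell/\alpha$ (Proposition 6).

**Organization** Section 2 fixes notation. Section 3 relates intrinsic dimension to rank and states the entropy bound. Section 4 contains the upper bounds, Section 5 the lower bound, and Section 6 a discussion of limitations. The longer proofs are in the appendices.

## 2 Background

**Notations** We write $|\cdot|$ for the supremum norm, $B(x,r)$ for its balls, and $\mathcal N(\epsilon;S)$ for the $\epsilon$-covering number of $S$. The coordinates of $x$ indexed by $I$ form the vector $x_I$. The push-forward of $\nu$ by $G$ is $G_\sharp\nu$. For a signed measure $\sigma$, let $\|\sigma\|_{\mathcal F}=\sup_{f\in\mathcal F}|\int f\,d\sigma|$. Constants in $\lesssim$ and $O(\cdot)$ may depend on fixed parameters, but not on $n$, the scales or the target.

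Fix an even $C^\infty$ kernel $K$ supported in $[-1,1]^d$, with integral one and vanishing moments of orders $1,\dots,\lceil\beta\rceil$. Put
$$K_r=r^{-d}K(\cdot/r),\qquad \|\sigma\|_r=\|K_r*\sigma\|_{L^1(\mathbb R^d)}.$$

**Definition 1** (Hölder functions). The norm $\|f\|_{\mathscr H^\alpha}$ is the sum of the supremum norms of the partial derivatives of order at most $\lfloor\alpha\rfloor$ and the $(\alpha-\lfloor\alpha\rfloor)$-Hölder seminorms of those of order $\lfloor\alpha\rfloor$. For vector-valued maps we sum over coordinates. We set $\Phi=\{f:\mathbb R^d\to\mathbb R:\|f\|_{\mathscr H^\beta}\le1\}$.

### 2.1 Generative Adversarial Networks

Unless stated otherwise, $\nu$ is uniform on $[0,1]^\ell$. Let $\hat\mu_n$ and $\hat\nu_m$ be the empirical measures of $n$ observations and of $m$ independent latent draws. Given generators $\mathscr G_n$ and discriminators $\Phi_n$, the GAN estimates are
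$$\hat G_n\in\arg\min_{G\in\mathscr G_n}\|\hat\mu_n-G_\sharp\nu\|_{\Phi_n},\qquad \hat G_{n,m}\in\arg\min_{G\in\mathscr G_n}\|\hat\mu_n-G_\sharp\hat\nu_m\|_{\Phi_n}.$$
We train with a subclass $\Phi_n\subset\Phi$ and always measure the error in $\|\cdot\|_\Phi$. For $\beta=1$ this loss is equivalent, on bounded sets, to the Wasserstein distance $\mathscr W_1$.

## 3 Intrinsic Dimension of Smoothly Generated Distributions

Let $\mathscr N_\epsilon(\mu,t)=\inf\{\mathcal N(\epsilon;S):\mu(S)\ge1-t\}$. For $s>2\beta$, put $b=s\beta/(s-2\beta)$, so that $b>\beta$.

**Definition 2** (Weed and Bach, 2019). The upper Wasserstein dimension $d^*_\beta(\mu)$ is the infimum of those $s>2\beta$ for which $\limsup_{\epsilon\downarrow0}\log\mathscr N_\epsilon(\mu,\epsilon^b)/\log(1/\epsilon)\le s$.

Since $b$ decreases in $s$, every compactly supported $\mu$ with $d^*_\beta(\mu)<s$ satisfies, for some $A\ge1$,
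$$\mathscr N_\epsilon(\mu,\epsilon^b)\le A\epsilon^{-s}\qquad(0<\epsilon\le1).\tag{2}$$
Conversely, (2) gives $d^*_\beta(\mu)\le s$. For a smooth generator, this condition bounds the rank at every point.

**Lemma 3.** *If $G$ is $C^1$ and $G_\sharp\nu$ satisfies (2), then $\operatorname{rank}DG\le\lfloor s\rfloor$ on $[0,1]^\ell$.*

*Proof.* If the rank is $j$ somewhere, then some $j$ coordinates of $G$ form a submersion near an interior point. They send the restriction of $\nu$ to a small ball to a measure with bounded density on $\mathbb R^j$. Covering a set of mass sufficiently close to one therefore takes at least $c\epsilon^{-j}$ balls, for some $c>0$. Hence $j\le s$. ∎

If $s<1$, the target is a point mass, so we assume $s\ge1$. For $\alpha>1$ and an integer $1\le k\le\ell\wedge d$, define
$$p=\frac\ell\alpha,\qquad s^\sharp=\max\Big\{k,\ k-1+\frac{\ell-k+1}{\alpha}\Big\},\qquad \tau(a)=p+\frac{s^\sharp-p}{\alpha-1}\,a.\tag{3}$$
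The affine function $\tau$ is nondecreasing, with $\tau(0)=p$ and $\tau(\alpha-1)=s^\sharp$. Let $\mathscr H_k$ be the set of maps $G:\mathbb R^\ell\to\mathbb R^d$ with $\|G\|_{\mathscr H^\alpha}\le C_g$ and $\operatorname{rank}DG\le k$ on $[0,1]^\ell$.

**Theorem 4.** *Fix $L,\eta>0$. For all large $n$, all $r\in[n^{-L},1]$ and all $a\in[0,\alpha-1]$, the following hold.*

*(a) Every $G\in\mathscr H_k$ satisfies $\mathcal N(r;G([0,1]^\ell))\le n^\eta r^{-s^\sharp}$.*

*(b) There is a family $\mathcal F$ of functions, with $\log|\mathcal F|\le n^\eta r^{-\tau(a)}$, such that for every $\mu=G_\sharp\nu$ with $G\in\mathscr H_k$, some $f\in\mathcal F$ satisfies*
$$|K_r*\mu(x)-f(x)|\lesssim r^{a-d}\mu(B(x,2r))+1/n\qquad\text{for all }x.$$

Covering the generators themselves gives (b) with the exponent $p(1+a)$, which is larger than $\tau(a)$ when $k<\ell$ and $a>0$. The saving arises as follows. Away from nearly critical values, a latent cube contributes boundedly many $k$-dimensional sheets, and the other $\ell-k$ variables can be integrated out. The nearly critical values lie close to a set of dimension $k-1$, and only there must the cube be subdivided.

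The proof is in Appendix A. The use of Taylor polynomials to locate nearly critical values comes from the quantitative Sard theorem of Yomdin (1983), and part (a) is close in spirit to that theorem.

## 4 Theoretical Analyses

### 4.1 Assumptions

Fix $\alpha>1$, $\beta>0$, $C_g>0$, $A\ge1$, and $s\ge1$ with $s>2\beta$.

**A1.** The observations are independent with common law $\mu$, and $\mu([0,1]^d)=1$.

**A2.** We have $\mu=\tilde G_\sharp\nu$ for some $\tilde G:\mathbb R^\ell\to\mathbb R^d$ with $\|\tilde G\|_{\mathscr H^\alpha}\le C_g$.

These are the assumptions of Chakraborty and Bartlett (2024), with $\nu$ uniform. Let $\mathcal P$ be the set of laws that satisfy A1, A2 and (2), and call their generators $\tilde G$ *admissible*. Every target satisfying A1, A2 and $d^*_\beta(\mu)<s$ belongs to $\mathcal P$ for some $A$.

### 4.2 Main Results

Take $k=\lfloor s\rfloor\wedge\ell\wedge d$ in (3), and define
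$$\gamma=\begin{cases}\beta/s,& s\le p,\\[4pt] \min\Big\{\dfrac12,\ \dfrac\beta p,\ \dfrac{\bar a+\beta}{2\bar a+\bar s}\Big\},& s>p,\end{cases}\qquad (\bar a,\bar s)=\begin{cases}\Big(\dfrac{\alpha s-\ell}{k-1},\ s\Big),&p<s<s^\sharp,\\[6pt](\alpha-1,\ s^\sharp),&s\ge s^\sharp.\end{cases}\tag{4}$$
If $p<s<s^\sharp$, then $s^\sharp>k$, and so
$$s^\sharp=p+(k-1)(1-1/\alpha),\qquad k\ge2,\qquad s^\sharp<2s.\tag{5}$$
Whenever $s>p$, we have $0<\bar a\le\alpha-1$ and $\tau(\bar a)=\bar s\le s$.

*The discriminators.* Let $\mathcal R$ be the set of powers of two in $[n^{-\gamma/\beta},1]$. For $r\in\mathcal R$, let $\mathcal P_r\subset\mathcal P$ be a smallest net of $\mathcal P$ in $\|\cdot\|_r$ with radius $\delta_r=r^{-\beta}n^{-\gamma}\log n$. Set
$$\mathcal F_r=\{K_r*\operatorname{sign}(K_r*(\mu'-\mu'')):\mu',\mu''\in\mathcal P_r\},\qquad \Phi_n=\bigcup_{r\in\mathcal R}c_0r^\beta\mathcal F_r.$$
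Members of $\mathcal F_r$ have $j$-th derivatives of size $O(r^{-j})$, so $\Phi_n\subset\Phi$ for a small constant $c_0$. At each scale this is the construction of Yatracos (1985). Discriminators indexed by pairs of candidates also appear in Chae (2022) and Stéphanovitch et al. (2023).

*The generators.* Put $\varepsilon=n^{-\gamma/(\beta\wedge1)}$. Every map of bounded $\mathscr H^\alpha$ norm is uniformly within $\varepsilon/2$, on the cube, of a ReLU network with depth $O(\log n)$ and $O(\varepsilon^{-p}\log n)$ nonzero weights (Yarotsky, 2017; Schmidt-Hieber, 2020, Theorem 5). Take a finite uniform $\varepsilon/2$-net of the admissible generators and replace each member by such a network. These networks form $\mathscr G_n$.

**Theorem 5** (Error rate for GANs). *For every $\eta>0$,*
$$\sup_{\mu\in\mathcal P}\mathbb E\|\mu-(\hat G_n)_\sharp\nu\|_\Phi\lesssim n^{-\gamma+\eta}.$$
*The same bound holds for $\hat G_{n,m}$ if $m\ge n^{\gamma(\ell\vee3)/(\beta\wedge1)}$.*

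Lemma 3 can fail for a general latent law. The following weaker statement does not use it.

**Proposition 6.** *Let $\nu$ be any law on $[0,1]^\ell$, let $\alpha>0$, and suppose that $s>p$. Put $a'=s/p-1$ and*
$$\gamma'=\min\Big\{\frac\beta{s-\beta},\ \frac\beta p,\ \frac{a'+\beta}{2a'+s}\Big\}>\frac\beta s.$$
*With $\gamma'$ in place of $\gamma$ in the construction, $\hat G_n$ has risk $O(n^{-\gamma'+\eta})$ over $\mathcal P$ for every $\eta>0$.*

**Comparison with Earlier Rates** Suppose that $s>p$. Since $s>2\beta$ and $\bar a>0$, each term of the minimum in (4) exceeds $\beta/s$.

Suppose also that $s<\ell$ and $\beta\ge1$. The function $e(a)=(a+\beta)/(2a+p(1+a))$ is strictly decreasing, with $e(0)=\beta/p$. The exponent in (1) is $e(\alpha-1)<1/2$. Since $\tau(\bar a)<p(1+\bar a)$, we get $\gamma>e(\alpha-1)$.

For example, take $\beta=1$, $\alpha=10$, $\ell=20$, $s=5$ and $d\ge20$.

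| Result | Rate in $\mathscr W_1$, up to $n^{o(1)}$ |
|---|---|
| Chakraborty and Bartlett (2024) | $n^{-1/5}$ |
| Stéphanovitch et al. (2023), periodic generators | $n^{-5/19}$ |
| Theorems 5 and 11 | $n^{-17/40}$ |

**The Three Regimes** For $s\le p$, the generator has enough latent variables that its smoothness does not help. For $p<s<s^\sharp$, the third term in (4) is the rate for an $s$-dimensional density of smoothness $(\alpha s-\ell)/(k-1)$. For $s\ge s^\sharp$, the dimension bound acts only through the rank. With the other parameters as in the example, $\gamma=100/227$ throughout $4.7\le s<5$, and $\gamma$ drops to $17/40$ at $s=5$.

### 4.3 Proof of the Main Results

#### 4.3.1 Error Decomposition

On the model class, the restricted discriminators control the full loss.

**Lemma 7.** *For $\mu,\mu'\in\mathcal P$, we have $\|\mu-\mu'\|_\Phi\lesssim\|\mu-\mu'\|_{\Phi_n}\log n+n^{-\gamma}\log^2n$.*

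*Proof.* For $f\in\Phi$, Taylor's theorem gives $\|f-K_r*f\|_\infty\lesssim r^\beta$. Telescoping $K_r*K_r*f$ yields
$$f=K_1*K_1*f+\sum_{r\in\mathcal R,\,r<1}(K_r+K_{2r})*(K_r-K_{2r})*f+O(n^{-\gamma}).$$
Therefore $\|\mu-\mu'\|_\Phi\lesssim n^{-\gamma}+\sum_{r\in\mathcal R}r^\beta\|\mu-\mu'\|_r$.

For every signed measure, $\|\sigma\|_{\mathcal F_r}\le\|\sigma\|_r$. Equality holds when $\sigma$ is a difference of two members of $\mathcal P_r$. Approximating $\mu$ and $\mu'$ in $\mathcal P_r$ gives
$$r^\beta\|\mu-\mu'\|_r\le c_0^{-1}\|\mu-\mu'\|_{\Phi_n}+4n^{-\gamma}\log n.$$
Summing over the $O(\log n)$ scales proves the claim. ∎

#### 4.3.2 The Misspecification Error

Two maps at uniform distance $\varepsilon$ have push-forwards at $\Phi$-distance $O(\varepsilon^{\beta\wedge1})=O(n^{-\gamma})$. Thus some member of $\mathscr G_n$ generates $\mu$ to this accuracy, and $(\hat G_n)_\sharp\nu$ is equally close to some $\mu'\in\mathcal P$. By the minimizing property,
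$$\|\mu-\mu'\|_{\Phi_n}\le2\|\hat\mu_n-\mu\|_{\Phi_n}+O(n^{-\gamma}).$$
Lemma 7 now gives
$$\|\mu-(\hat G_n)_\sharp\nu\|_\Phi\lesssim\|\hat\mu_n-\mu\|_{\Phi_n}\log n+n^{-\gamma}\log^2n.\tag{6}$$

Each $G\in\mathscr G_n$ is within $\varepsilon$ of an $O(1)$-Lipschitz map. Replacing $\nu$ by $\hat\nu_m$ therefore changes the objective, uniformly in $G$, by $O(n^{-\gamma}+\mathscr W_1(\hat\nu_m,\nu)^{\beta\wedge1})$. We have $\mathbb E\mathscr W_1(\hat\nu_m,\nu)\lesssim m^{-1/(\ell\vee3)}$ (Fournier and Guillin, 2015). So for the stated $m$, (6) also holds in expectation for $\hat G_{n,m}$.

#### 4.3.3 Generalization Gap

Let $\mathcal E(r,\delta)$ be the logarithm of the size of a smallest $\delta$-net of $\mathcal P$ in $\|\cdot\|_r$. The next two results are proved in Appendix B.

**Corollary 8.** *For each $\eta>0$ there is $C$ such that, for large $n$, $r\in\mathcal R$, $a\in[0,\alpha-1]$ and $0<\epsilon\le r$:*

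1. $\mathcal E(r,C(r^a+1/n))\le n^\eta r^{-\tau(a)}$;
2. $\mathcal E(r,C/n)\le n^\eta r^{-s^\sharp}$;
3. $\mathcal E(r,C(r^a\epsilon^b+1/n))\le n^\eta(r^{-\tau(a)}+\epsilon^{-s})$.

**Lemma 9.** *Put $M_r=1+\log|\mathcal F_r|$ and $U_r=\sup_{\mu\in\mathcal P}\mathbb E\|\hat\mu_n-\mu\|_{\mathcal F_r}$. Then $U_r\lesssim\sqrt{M_r/n}$. Moreover, for $0<\epsilon\le r$,*
$$U_r\lesssim\frac{\log(2/\epsilon)}{\sqrt n}\big(r^{-s/2}+\epsilon^{(b-s)/2}\big)+\min\Big\{\epsilon^b,\sqrt{\epsilon^bM_r/n}\Big\}.\tag{7}$$

Together with (6), the following lemma proves Theorem 5.

**Lemma 10.** *For every $\eta>0$, we have $\max_{r\in\mathcal R}r^\beta U_r\lesssim n^{-\gamma+\eta}$.*

*Proof.* Take $\epsilon=r\wedge n^{-1/(s+b)}$ in (7). Since $b/(s+b)=\beta/(s-\beta)$,
$$r^\beta U_r\lesssim\big(r^{\beta-s/2}n^{-1/2}+n^{-\beta/(s-\beta)}\big)\log n.\tag{8}$$
If $s\le p$, then $r\ge n^{-1/s}$ and (8) suffices.

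Now let $s>p$ and $r_0=n^{-\gamma/(\bar a+\beta)}$. We use $M_r\le1+2\mathcal E(r,\delta_r)$. For large $n$, the factor $\log n$ in $\delta_r$ absorbs the constant $C$ of Corollary 8.

*Scales $r\le r_0$.* Choose $a\in[0,\bar a]$ with $r^{a+\beta}=n^{-\gamma}$. The inequality $\gamma(2a+\tau(a))\le a+\beta$ is affine in $a$, and by (4) it holds at $0$ and at $\bar a$. Hence it holds for our $a$, which means that $r^{-\tau(a)}\le nr^{2a}$. Corollary 8(1) gives $M_r\lesssim n^{1+\eta}r^{2a}$. Thus $r^\beta U_r\lesssim n^{-\gamma+\eta}$.

*Scales $r>r_0$.* We have
$$t^{\beta-\bar s/2}n^{-1/2}\le n^{-\gamma}\qquad(r_0\le t\le1).\tag{9}$$
Indeed, the left side is monotone in $t$. The bound holds at $r_0$ by the preceding calculation, and at $1$ because $\gamma\le1/2$. If $s\ge s^\sharp$, then Corollary 8(2), the first bound in Lemma 9 and (9) finish the proof.

Suppose finally that $s<s^\sharp$, so $\bar s=s$. Put $\epsilon=r_0\vee r^2\le r$. We claim that $M_r\lesssim n^\eta\epsilon^{-s}$.

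If $\epsilon=r^2$, this follows from Corollary 8(2) and (5). Otherwise $\epsilon=r_0$, and we choose $a$ with $r^a=r_0^{\bar a}$. By the form of $\tau$,
$$r^{-\tau(a)}\le r_0^{-\tau(\bar a)}=\epsilon^{-s}.$$
If $a>\alpha-1$, then $r^{-s^\sharp}\le r^{-\tau(a)}$ and Corollary 8(2) applies again. If $a\le\alpha-1$, Corollary 8(3) applies, because $r^a\epsilon^b\le r_0^{\bar a+\beta}=n^{-\gamma}$. This proves the claim.

Since $r^\beta\le\epsilon^{\beta/2}$ and $b>\beta$, (7) and (9) give
$$r^\beta U_r\lesssim n^{\eta-1/2}\big(r^{\beta-s/2}+\epsilon^{\beta-s/2}\big)\lesssim n^{-\gamma+\eta}.\qquad∎$$

*Proof of Proposition 6.* Inequalities (6) and (8) use neither the uniformity of $\nu$ nor $\alpha>1$. We have $\|G_\sharp\nu-G'_\sharp\nu\|_r\lesssim\|G-G'\|_\infty/r$, and a Hölder ball has uniform $t$-entropy $O(t^{-p})$ (Kolmogorov and Tikhomirov, 1961). Hence Corollary 8(1) holds for all $a\ge0$ with $\tau(a)=p(1+a)$. Take $(\gamma,\bar a,\bar s)=(\gamma',a',s)$. The argument above treats $r\le r_0$, and (8) with (9) treats $r>r_0$. ∎

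## 5 Minimax Lower Bounds

The lower bound of Chakraborty and Bartlett (2024) is for the class defined by the dimension alone, without A2. Under A2, the optimal exponent is $\gamma$.

**Theorem 11.** *If $d\ge2s$, then for every $\eta>0$,*
$$\inf_{\hat\mu}\sup_{\mu\in\mathcal P}\mathbb E\|\hat\mu-\mu\|_\Phi\gtrsim n^{-\gamma-\eta},$$
*where $\hat\mu$ ranges over all estimators. Thus the minimax risk is $n^{-\gamma+o(1)}$.*

In the middle regime, the least favorable generators are linear in $k-1$ variables and send the remaining variables onto a tree. They have rank $k$, but at the critical scale $r$ they occupy about $r^{-s}$ cells. The details are in Appendix C.

## 6 Discussions and Conclusion

Smoothness and low intrinsic dimension together can give a faster rate than either gives separately. The reason is that the dimension bound forces a rank bound, which in turn reduces the entropy of the generated distributions.

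The results have several limits. The bounds match up to $n^{o(1)}$, and their constants depend on $d$. Our classes depend on the model parameters and are defined through nets, so the estimator is not computationally efficient. We do not claim the faster rate for training against all of $\Phi$. We also leave open the sharp exponents for $d<2s$, for arbitrary latent laws, and for bidirectional GANs.

## Appendices

## A Proof of Theorem 4

### A.1 Semialgebraic Tools

Call a set or map *tame* if it is semialgebraic and described by $O(1)$ polynomials of degree $O(1)$, with arbitrary coefficients. We use the following standard facts (van den Dries, 1998; Yomdin and Comte, 2004).

- First-order definitions preserve tameness. Tame sets and maps have cylindrical $C^N$ cell decompositions into $O(1)$ tame cells.
- The frontier $\bar S\setminus S$ of a nonempty tame set has smaller dimension than $S$.
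- A tame set of dimension $j$ in a ball of radius $R$ is covered by $O((R/\epsilon)^j)$ balls of radius $\epsilon\le R$.
- A tame continuous path in the unit cube has length $O(1)$.

A *basic cell* is a product of copies of $(0,1)$ and $\{0\}$. A continuous map from a basic cell in $\mathbb R^e$ to $\mathbb R^e$ is *cellular* if its $i$-th coordinate depends only on the first $i$ variables and is strictly increasing in the $i$-th. Cellular maps are injective.

We use the Yomdin–Gromov lemma in the form proved by Binyamini and Novikov (2021), which is uniform over families:

> Let $X\subset[0,1]^e$ and $F:X\to\mathbb R^{e'}$ be tame, with $F=O(1)$, and fix $N$. Then $X$ is the union of the images of $O(1)$ tame cellular maps $\phi$ such that $\phi$ and $F\circ\phi$ have $C^N$ norm $O(1)$.

To integrate in these charts, we need them to be disjoint.

**Lemma 12.** *The images can be chosen pairwise disjoint.*

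*Proof.* Write a basic cell as $C_{\le j}\times C_{>j}$. We show by downward induction on $j$ that there are charts as above, and tame sets $Z_\phi\subset C_{\le j}$, for which the sets $\phi(Z_\phi\times C_{>j})$ partition $X$. For $j=e$, remove from each image the preceding ones.

For the inductive step, decompose $Z_\phi$ into bands $\{f_1(v')<v_j<f_2(v')\}$ and graphs $\{v_j=f_1(v')=f_2(v')\}$ over tame sets $Z'\subset C_{\le j-1}$. Apply the quoted lemma to $(f_1,f_2)$ on $Z'$. This gives charts $\chi$, and we choose tame sets $Z_\chi$ whose images partition $Z'$. Replace $\phi$ by the maps
$$(v',t,v'')\mapsto\phi\big(\chi(v'),\ (1-t)f_1(\chi(v'))+tf_2(\chi(v')),\ v''\big),$$
with $t\in(0,1)$ for a band and $t=0$ for a graph. These maps are cellular and obey the derivative bounds. Together with the sets $Z_\chi$, they satisfy the claim for $j-1$. The case $j=0$ is the lemma. ∎

### A.2 Localization

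Let $\Lambda=\lceil n^{\eta'}\rceil$, where $\eta'>0$ is small and is chosen at the end. The symbol $c_*$ denotes exponents that depend only on $\alpha,\ell,d$. Put $\varepsilon_0=n^{-1-Ld}$. First fix an integer $N_0$ with $\Lambda^{-N_0}\le\varepsilon_0$. Then fix $N$ sufficiently large in terms of $N_0,L,d,\eta'$.

We say that a function can be *stored in $M$ bits* if it is uniformly within $O(\varepsilon_0)$ of a member of a list of $2^M$ functions. The list may depend on data already stored, but not otherwise on $G$.

Let $h_0=r^{(1+a)/\alpha}$ and $h=h_0/\Lambda$. Let $G_h$ be the convolution of $G$, at bandwidth $h$, with a smooth kernel on $[-1,1]^\ell$ that reproduces polynomials of degree $\lceil\alpha\rceil$. Then $|G_h-G|\lesssim h^\alpha$, so $|G_h-G|<r^{1+a}$ for large $n$. The function
$$F(x)=\int_{[0,1]^\ell}K\big((G_h(u)-x)/r\big)\,du$$
therefore satisfies $|K_r*\mu(x)-r^{-d}F(x)|\lesssim r^{a-d}\mu(B(x,2r))$. For part (b), it suffices to store $F$ in $\Lambda^{c_*}r^{-\tau(a)}$ bits.

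Consider the nested grids of cubes of side $H=\Lambda^{-i}$, for $i\ge0$ with $H^\alpha\ge r$. There are $O(1)$ levels. For $Q=u_Q+H[0,1]^\ell$, put
$$g^0(u)=H^{-\alpha}G(u_Q+Hu),\quad g(u)=H^{-\alpha}G_h(u_Q+Hu),\quad \rho=r/H^\alpha,\quad\theta=h/H.$$
Then $n^{-L}\le\rho\le1$, $\theta\ge n^{-L}/\Lambda$ and $|g-g^0|\lesssim\theta^\alpha\le\rho/\Lambda$. The contribution of $Q$ to $F(x)$ is $H^\ell F_Q(x/H^\alpha)$, where
$$F_Q(x)=\int_{[0,1]^\ell}K\big((g(u)-x)/\rho\big)\,du.$$

Take the Taylor polynomial of $g^0$ at $0$ of degree $\lceil\alpha\rceil-1$. Round its coefficients to a fixed translate of the integer lattice, where the translation has algebraically independent coordinates. Call the result $P=P_Q$. Its coefficients are $O(n^L)$, so it is recorded exactly in $O(\log n)$ bits. By the choice of lattice, none of the polynomials
$$J_I=\det\frac{\partial P_I}{\partial(u_1,\dots,u_k)},\qquad|I|=k,$$
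vanishes identically.

On $[-2,3]^\ell$, the map $\Delta^0=g^0-P$ has $C^1$ norm $O(1)$. The map $\Delta=g-P$ is its mollification at bandwidth $\theta$. After cutting $\Delta$ off outside the unit cube, we have, for a constant $C_0$ independent of $N$,
$$\|\Delta^0\|_{C^1([0,1]^\ell)},\ \|\Delta\|_{C^1(\mathbb R^\ell)}\le C_0,\qquad\|D^j\Delta\|_\infty\lesssim\theta^{1-j}\quad(j\ge1).\tag{10}$$

### A.3 A Normal Form for the Polynomial

**Lemma 13.** *There are a bounded tame set $B_P\subset\mathbb R^d$ of dimension at most $k-1$ and $O(1)$ injective tame charts $\phi:(0,1)^k\times(0,1)^{\ell-k}\to[0,1]^\ell$, all depending only on $P$. The charts have $C^N$ norm $O(1)$, their Jacobians do not change sign, and their images partition the cube up to a null set. Each chart comes with an index set $I$ of size $k$ and has the following properties.*

1. *On its image, $|DP\,\xi|\lesssim|DP_I\,\xi|+|\xi|$ for all $\xi$.*
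2. *$P_I(\phi(z,w))=\psi(z)$ for a cellular map $\psi$, with open image $Y$ and inverse $\zeta$.*
3. *There is a closed tame set $Z\supset\partial Y$ with empty interior such that $|D^j\zeta(y)|\lesssim\operatorname{dist}(y,Z)^{-j}$ on $Y\setminus Z$, for $1\le j\le N$.*
4. *On its image, $\operatorname{dist}(P(u),B_P)\lesssim1+\operatorname{dist}(P_I(u),Z)$.*

*Proof.* At each $u$, choose a row basis of $Dg^0(u)$ of maximal volume, and enlarge it to $k$ rows $I$. By Cramer's rule, $|Dg^0\xi|\le k|Dg^0_I\xi|$. By (10), property 1 then holds at $u$ with a fixed constant. This property is a tame condition involving only $P$. So we can partition the cube into tame sets on each of which it holds for one $I$.

On such a set, discard the null set $\{J_I=0\}$ and split by the sign of $J_I$. The map $\Xi(u)=(P_I(u),u_{k+1},\dots,u_\ell)$ has discrete tame fibers, hence fibers of size $O(1)$. Ordering each fiber lexicographically splits the set into $O(1)$ tame pieces on which $\Xi$ is injective.

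Apply Lemma 12 to $\Xi^{-1}$ on the image of each piece, temporarily rescaling that image into the unit cube. Discard the lower-dimensional cells. Composing the remaining charts with $\Xi^{-1}$ gives the maps $\phi$ and property 2. The sign claim holds because cellular maps have nonnegative Jacobian.

Property 3 follows from an argument of Gromov, used in this way by Kurdyka and Pawłucki (1997). Fix finitely many directions $e$ whose pure derivatives span the partial derivatives of each order up to $N$. By cell decomposition, choose $Z$ so that, on each component of $Y\setminus Z$, the map $\zeta$ is $C^{N+1}$ and all $\partial_e^j\zeta_i$ with $j\le N+1$ have constant sign. Along a segment through $y$ in direction $e$, of length comparable to $\operatorname{dist}(y,Z)$, the function $|\partial_e^j\zeta_i|$ is monotone. On one half of the segment it is therefore at least its value at $y$. A $j$-th finite difference on that half, together with $|\zeta|\le1$, gives the bound.

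For property 4, fix $w_0\in(0,1)^{\ell-k}$ and put $\Gamma_0(y)=P(\phi(\zeta(y),w_0))$. The $I$-coordinates of $\Gamma_0(y)$ equal $y$. Let $B_P$ be the union, over all charts, of the frontiers of $\Gamma_0(Y\setminus Z)$. Its dimension is at most $k-1$.

Integrating property 1 along a segment in $w$ gives $|P(u)-\Gamma_0(P_I(u))|\lesssim1$. If $y\in Y\cap Z$, then $\Gamma_0(y)\in B_P$ by continuity. Otherwise, follow the segment $y_t$ from $y$ to a nearest point of $Z$. The path $\phi(\zeta(y_t),w_0)$ is tame, so it has length $O(1)$. By property 1, the path $\Gamma_0(y_t)$ has length $O(1+\operatorname{dist}(y,Z))$. Its limit has $I$-coordinates in $Z$, and so belongs to $B_P$. ∎

Call $x\in\mathbb R^d$ *regular* for $Q$ if $\operatorname{dist}(x,B_P)\ge\Lambda$.

### A.4 Regular Points

Fix a chart. For a small constant $c>0$ and $i=1,2$, put $Y_i=\{y\in Y:\operatorname{dist}(y,Z)\ge ic\Lambda\}$. For large $n$, property 4 gives
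$$x\text{ regular and }|P(u)-x|\le C_0+2\text{ for some }u\text{ in the chart}\ \Longrightarrow\ x_I\in Y_2.\tag{11}$$

For $y\in Y_1$, $|v|\le3$ and $w\in(0,1)^{\ell-k}$, consider the equation
$$t+\Delta_I\big(\phi(\zeta(y+t),w)\big)=v,\qquad|t|\le C_0+4.\tag{12}$$
The $t$-derivative of the second term is $O(1/\Lambda)$, so the contraction principle gives a unique solution $t(v,w)$. Set $u_y(v,w)=\phi(\zeta(y+t(v,w)),w)$. Then
$$g_I(u_y(v,w))=y+v.$$
The map $u_y$ is a $C^1$ bijection onto the points of the chart with $|g_I-y|\le3$. Indeed, for such a point $u=\phi(z,w)$, the vector $t=P_I(u)-y$ solves (12) with $v=g_I(u)-y$. The first derivatives of $u_y$ are $O(1)$. Also $|\det Du_y|=\sigma\det Du_y$, for a sign $\sigma$ that depends only on the chart.

The same construction with $\Delta^0$ gives a map $u^0_y$. The map $g^0\circ u^0_y$ has rank at most $k$, and its $I$-coordinates are $y+v$. Its $w$-derivative must therefore vanish:
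$$g^0(u^0_y(v,w))=\Gamma_y(v).\tag{13}$$
By property 1 and (10), we have $|Dg^0\xi|\lesssim|Dg^0_I\xi|+|\xi|$ on the chart. Hence $\Gamma_y$ is $O(1)$-Lipschitz.

For $|v|\le2$, the point $u=u_y(v,w)$ satisfies $g^0_I(u)=y+v+O(\theta^\alpha)$. It thus lies in the range of $u^0_y$, and (13) gives
$$|g(u_y(v,w))-\Gamma_y(v)|\lesssim\theta^\alpha\le\rho/\Lambda.\tag{14}$$

Let $F_\phi$ denote the contribution of this chart to $F_Q$.

**Lemma 14.** *Let $S\subset Y_1$ be a given tame set of dimension at most $j\le k$. Given $P$, the restriction of $F_\phi$ to $\{x:|x_I-y|\le\rho\text{ for some }y\in S\}$ can be stored in $\Lambda^{c_*}\theta^{-j}$ bits.*

*Proof.* *Step 1: reduction to moments.* Split $[-2\rho,2\rho]^k$ into $\Lambda^k$ equal cubes $V$, with centers $v_V$. For $|x_I-y|\le\rho$, a change of variables gives
$$F_\phi(x)=\sum_V\int_{V\times(0,1)^{\ell-k}}K\big((g(u_y)-x)/\rho\big)\,\sigma\det Du_y\,dv\,dw.$$
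For multi-indices $\kappa$ of total degree less than $N_0$, define
$$\xi_V(y)=g(u_y(v_V,w_0)),\qquad m_{V,\kappa}(y)=\int_{V\times(0,1)^{\ell-k}}g(u_y)^\kappa\,\sigma\det Du_y\,dv\,dw.\tag{15}$$
By (14), for $v\in V$ the point $g(u_y)$ stays within $O(\rho/\Lambda)$ of $\xi_V(y)$.

Replace $K((\cdot-x)/\rho)$ by its Taylor polynomial of degree $N_0-1$, centered at any point within $\rho/\Lambda$ of $\xi_V(y)$. The total error is $O(\Lambda^{-N_0})$. In the monomial basis, this polynomial has coefficients $O(n^{2LN_0})$. It is therefore enough to approximate the $O(\Lambda^k)$ functions (15) on $S$ within $\varepsilon_1=\varepsilon_0n^{-2LN_0}/\Lambda$.

*Step 2: dependence on a finite jet.* Let $\pi_y(t)$ be the Taylor polynomial of $\zeta(y+t)$ of degree $N-1$. By property 3, it lies in the convex set $\Pi$ of polynomials of that degree with $|\pi(0)|\le1$ and all other coefficients at most $C/\Lambda$. Moreover, $\pi_y-\zeta(y+\cdot)$ has $C^1$ norm $O(\Lambda^{-N})$ on $\{|t|\le C_0+4\}$.

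Extend $\phi$ to $\mathbb R^\ell$ with bounded $C^{N-1}$ norm. For $\pi\in\Pi$, replace $\zeta(y+t)$ by $\pi(t)$ in (12) and in the definition of $u_y$. This defines a map $u_\pi$. With $g=P+\Delta$, it also defines versions of the functions (15) on $\Pi$.

By (10), the second term of the modified equation has $i$-th derivatives $O(\theta^{1-i})$, jointly in $(t,\pi,w)$, for $1\le i\le N-1$. Its $t$-derivative is still $O(1/\Lambda)$. Implicit differentiation shows that $u_\pi(v,w)$ has $i$-th derivatives $O(\theta^{1-i})$, jointly in $(\pi,v,w)$. Hence the modified functions (15) have $i$-th derivatives in $\pi$ of size
$$O(n^{LN_0}\theta^{-i}),\qquad 0\le i\le N-2.\tag{16}$$

By the contraction property, $|u_{\pi_y}-u_y|\lesssim\Lambda^{-N}$. Differentiating the two equations, and using that $D\Delta$ is $O(1/\theta)$-Lipschitz, gives $|Du_{\pi_y}-Du_y|\lesssim\Lambda^{-N}/\theta$. So the original functions at $y$ and the modified functions at $\pi_y$ differ by $O(n^{LN_0}\Lambda^{-N}/\theta)$.

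*Step 3: storage.* The set $\{\pi_y:y\in S\}$ is determined by $P$ and $S$. It is bounded and tame, of dimension at most $j$. Cover it by $O((\Lambda/\theta)^j)$ balls of radius $\theta/\Lambda$, centered in $\Pi$.

On each ball, replace the modified functions by their Taylor polynomials of degree $N-3$. By (16), the error is $O(n^{LN_0}\Lambda^{2-N})$. For $N$ large, this error and that of Step 2 are each below $\varepsilon_1/3$. Rounding the coefficients to the same accuracy takes $O(\log n)$ bits for each function and ball. The total is $O(\Lambda^k(\Lambda/\theta)^j\log n)$ bits. ∎

**Lemma 15.** *Let $B'\subset\mathbb R^d$ be a given tame set of dimension at most $k-1$. Given $P$, the restriction of $F_Q$ to the regular points within $\Lambda^{1+\alpha}$ of $B'$ can be stored in $\Lambda^{c_*}\theta^{1-k}\min\{\theta^{-1},\rho^{-1}\}$ bits.*

*Proof.* Treat each chart separately. By (11), $F_\phi(x)=0$ at a regular point unless $x_I\in Y_2$. Lemma 14 with $S=Y_1$ gives the first term of the minimum.

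For the second term, use the tame sets
$$S_i=\{y\in Y_1:\operatorname{dist}(y,B'_I)=i\rho\},\qquad 0\le i\le\Lambda^{1+\alpha}/\rho,$$
where $B'_I$ is the projection of $B'$. Each $S_i$ has empty interior, hence dimension at most $k-1$. Moving a relevant $x_I\in Y_2$ toward its nearest point in the closure of $B'_I$ reaches some $S_i$ within distance $\rho$. Apply Lemma 14 to every $S_i$. ∎

### A.5 Irregular Points at the Last Level

At the last level we have $\rho>\Lambda^{-\alpha}$.

**Lemma 16.** *At the last level, given $P$, the restriction of $F_Q$ to the irregular points can be stored in $\Lambda^{c_*}\theta^{1-k}$ bits.*

*Proof.* Apply Lemma 12 to the set
$$X=\{(x_0,u)\in B_P\times[0,1]^\ell:|P(u)-x_0|\le2\Lambda\}$$
and the map $(P(u)-x_0)/\Lambda$, temporarily rescaling $x_0$ into the unit cube. The charts have the form $(z,v)\mapsto(x_0(z),u(z,v))$, where $z$ ranges over a basic cell of dimension at most $k-1$. Both $u$ and $W=(P(u)-x_0)/\Lambda$ have $C^N$ norm $O(1)$.

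An irregular point can be written as $x_0+t$, with $x_0\in B_P$ and $|t|\le\Lambda$. The integrand of $F_Q(x_0+t)$ vanishes outside the fiber of $X$ over $x_0$. The charts partition this fiber, and those of lower dimension in $v$ contribute null sets. Hence $F_Q(x_0+t)$ is a sum of $O(1)$ terms
$$\int_{(0,1)^\ell}K\Big(\frac{\Lambda W(z,v)+\Delta(u(z,v))-t}{\rho}\Big)\det\partial_vu(z,v)\,dv,$$
where the relevant charts and the values of $z$ are determined by $P$ and $x_0$.

For $i+j<N$, a derivative of such a term of order $i$ in $z$ and $j$ in $t$ is $O((\Lambda/(\rho\theta))^i\rho^{-j})$. Use rounded Taylor polynomials of degree $N-2$ on boxes with side $\rho\theta/\Lambda^2$ in $z$ and $\rho/\Lambda$ in $t$. The error is $O(\Lambda^{1-N})$. There are at most $\Lambda^{c_*}\theta^{1-k}$ boxes, and each needs $O(\log n)$ bits. ∎

### A.6 Completion of the Proof

Since $F$ vanishes outside a fixed bounded set, we may assume $|x|\le\Lambda$. Start from the unit cube. Replace a cube $Q$ by its children whenever $x/H^\alpha$ is irregular for $Q$ and $Q$ is not at the last level. This gives a partition that depends only on $x$ and the polynomials $P_Q$. The value $F(x)$ is the sum of $H^\ell F_Q(x/H^\alpha)$ over this partition, and the weights $H^\ell$ sum to one.

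Put $B'=\{0\}$ for the unit cube, and $B'=\Lambda^\alpha B_{P_{Q'}}$ for a cube with parent $Q'$. Whenever the procedure reaches $Q$, the point $x/H^\alpha$ is within $\Lambda^{1+\alpha}$ of $B'$. So Lemmas 15 and 16 supply every term of the sum.

*Part (b).* Including the polynomials, the storage at level $H$ is at most
$$\Lambda^{c_*}H^{-\ell}(H/h_0)^{k-1}\min\{H/h_0,\ H^\alpha/r\},\qquad r^{1/\alpha}\le H\le1.\tag{17}$$

If $\alpha\le\ell-k+1$, use the second term of the minimum. The resulting bound is largest at $H=r^{1/\alpha}$, where it equals $\Lambda^{c_*}r^{-p-(k-1)a/\alpha}=\Lambda^{c_*}r^{-\tau(a)}$.

If $\alpha>\ell-k+1$, the first term gives a bound that is nonincreasing in $H$, and the second gives an increasing one. They meet where $H^{\alpha-1}=r/h_0$. There, (17) equals $\Lambda^{c_*}H^{k-\ell}h_0^{-k}$. Its exponent in $1/r$ is affine in $a$, equals $p$ at $a=0$, and equals $k=s^\sharp$ at $a=\alpha-1$. So this exponent is again $\tau(a)$.

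Summing over the $O(1)$ levels and taking $\eta'$ small proves (b).

*Part (a).* Almost every latent point lies in a chart at every level, and the images of these points are dense in $G([0,1]^\ell)$. Assign such a point $u$ to the cube that contains it in the partition associated with $x=G(u)$.

Consider the rescaled images $x/H^\alpha$ of the points assigned to $Q$. They lie in a ball of radius $O(H^{1-\alpha})$, and within $\Lambda^{1+\alpha}$ of $B'$. They are therefore covered by $\Lambda^{c_*}H^{(1-\alpha)(k-1)}$ unit balls centered at such images.

At the last level, each unit ball is covered by $\Lambda^{c_*}$ balls of radius $\rho/2$. At the other levels the centers are regular. By (11) and (13), the images in one unit ball then lie on $O(1)$ Lipschitz graphs of dimension $k$, and so need $O(\rho^{-k})$ balls of radius $\rho/2$.

The total at level $H$ is at most
$$\Lambda^{c_*}H^{-\ell}H^{(1-\alpha)(k-1)}(H^\alpha/r)^k=\Lambda^{c_*}H^{\alpha-(\ell-k+1)}r^{-k}\le\Lambda^{c_*}r^{-s^\sharp}.$$
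The last inequality follows by checking $H=1$ and $H=r^{1/\alpha}$. This proves (a). ∎

## B Proofs from Section 4.3.3

### B.1 Proof of Corollary 8

By Lemma 3, admissible generators belong to $\mathscr H_k$. Apply Theorem 4 with $L=1/(2\beta)$ and with $\eta/3$ in place of $\eta$. In each part we assign a code to every $\mu\in\mathcal P$, so that laws with the same code are within the stated distance. One representative of each code then gives a net. All the functions $K_r*\mu$ are supported in $[-1,2]^d$.

Part 1 follows by integrating Theorem 4(b) over that cube, since $\int r^{-d}\mu(B(x,2r))\,dx=4^d$.

Next, $K_r*\mu$ has $j$-th derivatives $O(r^{-d-j})$. On a grid cube of side $r$, use rounded Taylor polynomials of a sufficiently high fixed degree on subcubes of side about $rn^{-\eta/(3d)}$. This specifies the position of the cube, and $K_r*\mu$ on it within $1/n$, in $O(n^{\eta/3}\log n)$ bits. Doing so on every cube that meets the support of $K_r*\mu$, and counting these cubes by Theorem 4(a), gives part 2.

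For part 3, use (2) to choose a union $S$ of at most $A\epsilon^{-s}$ balls of radius $\epsilon$, with $\mu(S^c)\le\epsilon^b$. Encode $K_r*\mu$ as above on the $O(\epsilon^{-s})$ grid cubes within $2r$ of $S$. Elsewhere use Theorem 4(b). There, $\mu(B(x,2r))=\mu(B(x,2r)\setminus S)$, so the integrated error is $O(r^a\epsilon^b+1/n)$. ∎

### B.2 Proof of Lemma 9

The functions in $\mathcal F_r$ are uniformly bounded, so the first claim is Hoeffding's maximal inequality.

For the second, suppose that $S$ is covered by $J$ balls of radius $r$. The function $K_r*((\hat\mu_n-\mu)|_S)$ is supported in a fixed set of volume $O(Jr^d)$, and its integrated variance is $O(\mu(S)r^{-d}/n)$. By Cauchy–Schwarz,
$$\mathbb E\|(\hat\mu_n-\mu)|_S\|_r\lesssim\sqrt{J\mu(S)/n}.$$

We split by scales, as in Weed and Bach (2019). Let $\epsilon_i=\max\{2^{-i}r,\epsilon\}$, stopping when $\epsilon_i=\epsilon$, and let $S_i$ be a union of balls given by (2) at $\epsilon_i$. The set $S_0$ contributes $O(r^{-s/2}n^{-1/2})$. For $i\ge1$, the set $S_i\setminus\bigcup_{j<i}S_j$ has mass at most $(2\epsilon_i)^b$, so it contributes $O(\epsilon_i^{(b-s)/2}n^{-1/2})$. These contributions sum to at most a constant times the first term of (7).

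The remaining set has mass at most $\epsilon^b$, so its contribution to $U_r$ is $O(\epsilon^b)$. By Bernstein's maximal inequality, it is also $O(\sqrt{\epsilon^bM_r/n}+M_r/n)$. Use the former bound if $M_r/n>\epsilon^b$, and the latter otherwise. ∎

## C Proof of Theorem 11

### C.1 A Smooth Map onto a Tree

The following is a finite-depth version of the rank-one construction of Kaufman (1979).

**Lemma 17.** *Fix integers $e,d',N\ge1$ and a number $0<q\le e/\alpha$ with $q<d'$. For a large integer $J$, put $r=J^{-Ne/q}$. There are a smooth map $T:\mathbb R^e\to[0,\infty)^{d'}$ and $r^{-q}$ disjoint cubes $R\subset[0,1]^e$ of side $(2J)^{-N}\gtrsim r^{1/\alpha}$ such that:*

1. *$T$ takes a constant value $x_R$ on each $R$, and these values are $r$-separated;*
2. *$\|T\|_{\mathscr H^\alpha}\lesssim J^e$;*
3. *the image has $\epsilon$-covering number $O(J^{2e}\epsilon^{-(q\vee1)})$ for $\epsilon\le1$, and $O(J^er^{1-q}/\epsilon)$ if $q\ge1$ and $\epsilon\le r$.*

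*Proof.* Start from the unit cube. Split each current cube into $J^e$ equal cubes, and take as its children their concentric subcubes of half the side. Continue for $N$ levels. For each child $R$, let $\chi_R$ be a rescaled smooth cutoff with values in $[0,1]$, equal to one on $R$ and supported in the interior of its double.

Put $V=\lceil J^{e/d'}\rceil$ and $\rho_i=J^{-ie/q}$. Since $q<d'$, we have $V\rho_{i+1}\le\rho_i/4$ for large $J$. Give siblings distinct labels $v_R\in\{1,\dots,V\}^{d'}$, and set
$$T=\sum_{i=1}^N\ \sum_{R\text{ at level }i}\rho_iv_R\chi_R.$$

If two last-level cubes first have different ancestors at level $i<N$, their values differ by at least $\rho_i/2\ge r$. If they are siblings, their values differ by at least $r$. Each level has Hölder norm $O(V\rho_i(2J)^{i\alpha})=O(V)$. This proves 1 and 2.

The image is a tree with $\rho_i^{-q}$ edges of length at most $V\rho_i$ at level $i$. The edges below level $i$ lie within $\rho_i/2$ of the level-$i$ vertices. For $\rho_i\le\epsilon\le\rho_{i-1}$, the covering number is therefore at most a constant times
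$$\sum_{i'\le i}\rho_{i'}^{-q}(1+V\rho_{i'}/\epsilon).$$
For $\epsilon<r$, the same bound holds with $i=N$. Since $\rho_i^{-q}=J^e\rho_{i-1}^{-q}$ and $V\le J^e$, this proves 3. ∎

### C.2 The Hypotheses

We use bump perturbations of the kind found in Chae (2022) and Tang and Yang (2023), placed on the product of a cube and a tree.

Write a latent point as $(z,w)\in[0,1]^j\times[0,1]^{\ell-j}$. If $q>0$, take $T$ from Lemma 17, with $e=\ell-j$ and $d'=d-j$. If $q=0$, take $T=0$, $J=1$ and the single cube $R=[0,1]^{\ell-j}$. We use three choices of parameters. The values of $r$ and $h$ are adjusted by bounded factors so that $J$ and $1/h$ are integers.

| Case | $(j,q)$ | $r$ | $h$ | $\delta$ |
|---|---|---|---|---|
| (i) | $(1,0)$ | $1$ | $1$ | $n^{-1/2}$ |
| (ii) | $(0,\,s\wedge p)$ | $n^{-1/q}$ | $1$ | $1/8$ |
| (iii) | $(k,0)$ if $s^\sharp=k$; otherwise $(k-1,\frac{\ell-k+1}\alpha)$ | $n^{-1/(2\bar a+\bar s)}$ | $r^{(1+\bar a)/\alpha}$ | $r^{\bar a}$ |

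Case (iii) is used only when $s>p$. We omit it when $s^\sharp>k=1$, since then $\bar s=p$ and the third term in (4) is at least the smaller of the other two. The requirement $q<d-j$ follows from $d\ge2s$ and (5). It suffices to prove the lower bound $n^{-\eta}r^\beta\delta$ in each case.

Split $[0,1]^j$ into cubes $S$ of side $h$, with centers $z_S$. There are $M=h^{-j}r^{-q}$ pairs $(S,R)$, and each $S\times R$ has volume $\asymp1/M$. In all three cases,
$$M\asymp n\delta^2,\qquad r\lesssim h,\qquad r\delta\lesssim h^\alpha.$$
In case (iii), this uses $M\asymp r^{-\tau(\bar a)}=r^{-\bar s}$.

Let $\chi_{S,R}$ be an affine rescaling of a fixed nonzero smooth bump with values in $[0,1]$, supported in the concentric half of $S\times R$. For $\omega\in\{0,1\}^M$, define
$$G_\omega(z,w)=\Big(\frac rh z,\ T(w)\Big)+r\delta\sum_{S,R}\omega_{S,R}\,\chi_{S,R}(z,w)\,e_1,\qquad\mu_\omega=(G_\omega)_\sharp\nu,$$
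where $e_1$ is the first coordinate vector. After a cutoff outside the unit cube, $\|G_\omega\|_{\mathscr H^\alpha}\lesssim J^e$.

If $j\ge1$, then $G_\omega=G_0\circ\Psi_\omega$, where $\Psi_\omega$ adds $h\delta\sum\omega_{S,R}\chi_{S,R}$ to $z_1$. For large $n$, this is a diffeomorphism that preserves each $S\times R$ and has Jacobian $1+O(\delta)$.

*Covering numbers.* Each image has $\epsilon$-covering number $O(J^{2e}\epsilon^{-s})$ for $\epsilon\le1$. This is immediate if $q=0$, since the image is then a cube of dimension $j\le s$. In case (ii), the perturbation adds one segment of length at most $r/8$ at each leaf, which does not change the count in Lemma 17.

In the remaining case, $q>1$, $j=k-1$ and $q\le\bar s\le j+q$. The image is the product of the tree and a $j$-cube of side $r/h$. For $\epsilon\ge r$, its covering number is at most a constant times
$$J^{2e}\big(\epsilon^{-q}+M(r/\epsilon)^{j+q}\big)\lesssim J^{2e}\epsilon^{-\bar s}.$$
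For $\epsilon<r$, it is at most a constant times $J^eM(r/\epsilon)^k\lesssim J^e\epsilon^{-s}$.

*Neighboring hypotheses.* If $\omega$ and $\omega'$ differ in one coordinate, the squared Hellinger distance between $\mu_\omega$ and $\mu_{\omega'}$ is $O(\delta^2/M)=O(1/n)$. For $j\ge1$, this follows by data processing: the laws $(\Psi_\omega)_\sharp\nu$ and $(\Psi_{\omega'})_\sharp\nu$ have densities $1+O(\delta)$ that differ on only one box. For $j=0$, the total variation distance is at most $1/M$. In either case, the $n$-fold products have total variation distance bounded away from one for large $n$.

*Separation.* Fix a smooth $f$ supported in $(-1/2,1/2)^d$, with $f(x)=x_1$ on $[-3/8,3/8]^d$. Put
$$f_{S,R}(x)=r^\beta f\big((x-(rz_S/h,\,x_R))/r\big).$$
These functions have disjoint supports, so every signed sum of them has $\mathscr H^\beta$ norm $O(1)$. The image points moved by $\omega_{S,R}$ stay in the region where $f_{S,R}$ is affine. Hence
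$$\int f_{S,R}\,d\mu_\omega=\int f_{S,R}\,d\mu_0+\omega_{S,R}\,r^\beta\delta\int\chi_{S,R}\,d\nu,\qquad\int\chi_{S,R}\,d\nu\asymp1/M.$$
Every estimator satisfies $\|\hat\mu-\mu_\omega\|_\Phi\gtrsim\sum_{S,R}|\int f_{S,R}\,d(\hat\mu-\mu_\omega)|$. Average over $\omega$ and apply the two-point testing bound to each coordinate, as in Assouad's lemma (Tsybakov, 2009). This gives
$$\max_\omega\mathbb E\|\hat\mu-\mu_\omega\|_\Phi\gtrsim r^\beta\delta.$$

*Normalization.* Take $\Theta=CJ^{2e}$ with $C$ large. Each $G_\omega$ has Hölder norm at most $\Theta$, and its image lies in $[0,\Theta]^d$. For every $\epsilon>0$, the image has covering number at most $\max\{1,(\Theta^2/\epsilon)^s\}$. Multiplying all the generators by $\lambda=(1\wedge C_g)\Theta^{-2}$ therefore places their laws in $\mathcal P$.

The map $f\mapsto\lambda^\beta f(\cdot/\lambda)$ sends $\Phi$ into itself. So the minimax risk over $\mathcal P$ is $\gtrsim\lambda^\beta r^\beta\delta$. Finally, $J^{eN}\le M\lesssim n$, which gives $\lambda^\beta\gtrsim n^{-4\beta/N}$. Taking $N\ge4\beta/\eta$ completes the proof. ∎
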